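# Distributed Stochastic Approximation for Optimization over Nonconvex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the distributed projected Robbins–Monro algorithm studied by Bianchi and Jakubowicz when the constraint set is not convex. The set may be any compact semialgebraic set, even singular or disconnected, or any compact set given by qualified $C^1$ constraints. We assume that the gossip protocol includes broadcasts, possibly rare, in which the receivers give a weight $\beta>1/2$ to the message. We prove that, from every initial point and with probability one, *i)* the agents reach an agreement, *ii)* their estimates converge to the set of Kuhn–Tucker points. For broadcast gossip, the threshold $1/2$ is sharp on every connected graph. The main tool is a Lipschitz measure of disagreement which gossip contracts and which the projections, although discontinuous, never increase. We apply the result to power allocation with combinatorial constraints.

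## 1. Introduction

The projected Robbins–Monro algorithm [1] minimizes a function over a closed set $G$ from noisy gradients: each gradient step is followed by a move to a nearest point of $G$. For a single agent, $G$ need not be convex. Davis, Drusvyatskiy, Kakade and Lee [2] proved convergence to stationary points for semialgebraic problems, which include sparsity, rank, orthogonality and complementarity constraints.

In the distributed version, each agent takes such a step for its own utility function and then averages with its neighbors; see [3] for convex problems. Bianchi and Jakubowicz [4, Theorem 3] obtained agreement and convergence to Kuhn–Tucker (KT) points for nonconvex utilities, when $G$ is given by smooth, qualified, convex inequalities. Their journal paper [5] extends this to broadcast gossip [6]. Later work covers weakly convex utilities [7], constraints known only locally [8], nonsmooth nonconvex utilities [9] and dependent networks [10]. In all these results the feasible set is convex.

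For nonconvex sets, the closest results are those of [11] for the Stiefel manifold and of [12] for compact smooth submanifolds. They require the agents to start near a consensus. Some restriction is to be expected, since gradient-type consensus dynamics on manifolds can have stable states of disagreement [13]. On the circle, and without optimization, random gossip is known to remove such states [14].

We consider $N\ge2$ agents and the problem
$$\min_{\theta\in G} f(\theta),\qquad f:=\frac1N\sum_{i=1}^N f_i, \tag{1}$$
where neither the $f_i$ nor the compact set $G\subset\mathbb R^d$ is assumed convex. Two difficulties appear. First, projection can increase the disagreement, and near a singular point of $G$ it can do so at arbitrarily small scales. Second, gossip takes the estimates out of $G$, and the resulting corrections move the network average. They must be shown to be no larger, in total, than the gradient steps.

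Our contribution is to remove convexity, smoothness and qualification of the constraints from the theorem of [4, 5], for a class of sets that contains all compact semialgebraic sets. No condition is put on the initial disagreement. The price is one condition on the protocol, which is not needed for convex $G$ and is necessary within the family of broadcast protocols. To our knowledge, almost sure convergence from arbitrary initial points is new even for general compact manifolds.

Several ideas are borrowed. The use of a favorable finite sequence of communications comes from [14]. The induction on blow-ups follows Federer's dimension reduction [15]. The passage from robustness to a regular Lyapunov function is in the spirit of [16]. The final limiting argument follows [17, 2, 5].

Section 2 presents the algorithm and the model. Section 3 states the results, which are proved in Sections 4 and 5. Section 6 gives an application.

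## 2. The Distributed Algorithm

### 2.1 Description of the Algorithm

Let $P_G(y)$ be the set of points of $G$ nearest to $y$. Starting from any $\boldsymbol\theta_0\in G^N$, agent $i$ performs two steps at each time $n\ge1$.

**[Local step]** It observes $Y_{n,i}$ and picks, by any measurable rule,
$$\tilde\theta_{n,i}\in P_G(\theta_{n-1,i}+\gamma_nY_{n,i}).$$

**[Gossip step]** It sets $\theta_{n,i}=\sum_j w_n(i,j)\tilde\theta_{n,j}$. The matrix $W_n=[w_n(i,j)]$ is stochastic: its entries are nonnegative and $W_n\mathbf 1=\mathbf 1$.

Writing $W\boldsymbol x$ for $(W\otimes I_d)\boldsymbol x$, the algorithm reads
$$\tilde{\boldsymbol\theta}_n\in P_{G^N}(\boldsymbol\theta_{n-1}+\gamma_nY_n),\qquad \boldsymbol\theta_n=W_n\tilde{\boldsymbol\theta}_n. \tag{2}$$

For $\boldsymbol x=(x_1,\dots,x_N)\in\mathbb R^{dN}$, let $\langle\boldsymbol x\rangle$ be the average of the $x_i$. The *disagreement* is $\delta(\boldsymbol x):=|\boldsymbol x-\mathbf 1\otimes\langle\boldsymbol x\rangle|$. The function $\delta$ is 1-Lipschitz and $|x_i-x_j|\le2\delta(\boldsymbol x)$. A stochastic matrix has norm at most $\sqrt N$, so that
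$$|W\boldsymbol x-\boldsymbol x|\le2\sqrt N\,\delta(\boldsymbol x). \tag{3}$$
We write $\mathsf d(\cdot,A)$ for the distance to a set $A$.

### 2.2 Observation and Network Models

Let $\mathcal F_n$ be generated by $\boldsymbol\theta_0$ and $(Y_k,\tilde{\boldsymbol\theta}_k,W_k)_{k\le n}$. Let $\tilde{\mathcal F}_n:=\sigma(\mathcal F_{n-1},Y_n,\tilde{\boldsymbol\theta}_n)$ describe the past just before the $n$th gossip step.

A *broadcast* of weight $\beta$, with transmitter $i$ and set of receivers $R\not\ni i$, is the matrix that replaces $x_j$ by $\beta x_i+(1-\beta)x_j$ for $j\in R$ and leaves the other components unchanged. A finite family $\mathcal B$ of broadcasts is *spanning* if some agent can reach all the others along the arcs from transmitters to receivers.

Fix $\beta\in(1/2,1]$, a spanning family $\mathcal B$ of weight $\beta$, and constants $\rho\in(0,1)$ and $\pi_0>0$. Let $\mathcal M$ be the set of probability laws $\mu$ on stochastic matrices such that
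$$\int|Wx|^2\mu(dW)\le|x|^2-(1-\rho)\delta(x)^2\quad\text{for all }x\in\mathbb R^N, \tag{4}$$
$$\mu(\{B\})\ge\pi_0\quad\text{for all }B\in\mathcal B. \tag{5}$$

**Assumption 1.** There are deterministic $p_n\in(0,1]$ such that the law of $W_n$ given $\tilde{\mathcal F}_n$ is a mixture, with weight $1-p_n$ on the identity matrix and weight $p_n$ on a possibly random element of $\mathcal M$.

For doubly stochastic matrices, (4) is the usual spectral gap condition. It extends to $\mathbb R^{dN}$ coordinate by coordinate. Applying it to $\mathbf 1+tx$ with $t\to0$, and then to centered vectors, gives
$$\mathbf 1^T\!\int W\mu(dW)=\mathbf 1^T,\qquad \int\delta(W\boldsymbol x)^2\mu(dW)\le\rho\,\delta(\boldsymbol x)^2. \tag{6}$$
Condition (5) is the new requirement. The constant $\pi_0$ may be arbitrarily small.

**Assumption 2.**
a) Each $f_i:\mathbb R^d\to\mathbb R$ is locally Lipschitz and has a conservative field $D_i$ with convex values.
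b) The vector $\boldsymbol g_n:=-\mathbb E[Y_{n+1}|\mathcal F_n]$ satisfies $g_{n,i}\in D_i(\theta_{n,i})$ for all $i$.
c) $\mathbb E[|Y_{n+1}|^2\,|\,\mathcal F_n]\le\sigma^2$ for a constant $\sigma$.

A conservative field [19] is a locally bounded set-valued map with closed graph and nonempty values that obeys the chain rule: along any absolutely continuous curve $x$, for almost every $t$, $(f_i\circ x)'(t)=g^T\dot x(t)$ for all $g\in D_i(x(t))$. The setting of [4, 5] is $f_i\in C^1$ and $D_i=\{\nabla f_i\}$. We put $D:=N^{-1}\sum_iD_i$.

**Assumption 3.** The steps are deterministic and positive, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2/p_n<\infty$.

For $\gamma_n\propto n^{-\xi}$ and $p_n\propto n^{-\zeta}$, this means $0\le\zeta<2\xi-1\le1$. The range in [4, 5] is $\zeta<\xi-1/2$.

## 3. Constrained Optimization

### 3.1 Framework and Assumptions

Fix an o-minimal structure on the real field [20] and call its sets *definable*. The reader may read "semialgebraic" throughout.

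A proximal normal at $z\in G$ is a vector $t(y-z)$ with $t\ge0$ and $z\in P_G(y)$. Let $N_G(\theta)$ be the set of limits of proximal normals at points tending to $\theta$. The map $N_G$ has a closed graph. The closed convex hull $\mathcal N_G(\theta)$ of $N_G(\theta)$ is the Clarke normal cone, and the set of KT points is
$$\mathcal L:=\{\theta\in G:\ 0\in D(\theta)+\mathcal N_G(\theta)\}.$$
For smooth utilities and convex $G$, this is the set considered in [4, 5]. For qualified $C^1$ constraints, it is given by the classical multiplier rule [21, Theorem 6.14]. At singular points $\mathcal N_G$ can be large, as it is in the single-agent theory [2].

**Assumption 4.**
a) $G$ is nonempty and compact. Each point of $G$ has an open neighborhood $O$ and a $C^1$ diffeomorphism $\varphi:O\to\varphi(O)\subset\mathbb R^d$ such that $\varphi(G\cap O)=K\cap\varphi(O)$, where $K$ is closed and is either convex or definable.
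b) $f(\mathcal L)$ has an empty interior.

Condition a) holds for every compact convex set and every compact definable set. It also holds for every compact set given by finitely many $C^1$ equalities and inequalities with linearly independent active gradients, since such a set is locally diffeomorphic to a polyhedron.

Condition b) is already assumed in [5]. It is automatic when $G$ is definable, $f_i\in C^d$ and $D_i=\{\nabla f_i\}$. Indeed, KT points are then critical points of $f$ on the strata of a $C^d$ Whitney stratification of $G$ (see Section 5, Step 3), and Sard's theorem applies.

### 3.2 Convergence w.p.1

When $G$ is convex, projection does not increase $\delta$. The following result provides a substitute for this property.

**Proposition 1 (Agreement).** *Under Assumption 4a), there are a Lipschitz function $\psi:\mathbb R^{dN}\to\mathbb R_+$ and constants $C\ge1$, $\lambda\in(0,1)$ such that:*

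*i) $\delta(\boldsymbol x)\le\psi(\boldsymbol x)\le C\delta(\boldsymbol x)$ for all $\boldsymbol x\in G^N$;*

*ii) $\psi(\boldsymbol z)\le\psi(\boldsymbol y)$ for all $\boldsymbol y\in\mathbb R^{dN}$ and $\boldsymbol z\in P_{G^N}(\boldsymbol y)$;*

*iii) $\int\psi(W\boldsymbol x)^2\mu(dW)\le\lambda\,\psi(\boldsymbol x)^2$ for all $\boldsymbol x\in G^N$ and $\mu\in\mathcal M$.*

In particular, with $Y_n=0$ and $p_n=1$, the mean square disagreement decays geometrically from every initial point, whatever the topology of $G$. The constants come from a compactness argument and are not explicit.

**Theorem 1.** *Under Assumptions 1–4, with probability one,*
$$\lim_{n\to\infty}\mathsf d(\boldsymbol\theta_n,\mathbf 1\otimes\mathcal L)=0 .$$
*Moreover, with probability one, $f(\langle\boldsymbol\theta_n\rangle)$ converges and the accumulation points of $\langle\boldsymbol\theta_n\rangle$ form a compact connected subset of $\mathcal L$.*

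*If $G$ is convex, Assumption 1 can be replaced by the conditions $\mathbf 1^T\mathbb E[W_n|\tilde{\mathcal F}_n]=\mathbf 1^T$ and $\mathbb E[\delta(W_n\boldsymbol x)^2|\tilde{\mathcal F}_n]\le(1-p_n)\delta(\boldsymbol x)^2$ for all $\boldsymbol x$, with deterministic $p_n\in(0,1]$.*

By its last sentence, Theorem 1 contains the main theorem of [5]: take $p_n=1-\rho_n$ for large $n$, in the notation used there.

### 3.3 Influence of the Gossip Protocol

Consider a connected undirected graph on the agents. In *broadcast gossip* [6], a uniformly chosen agent broadcasts to all its neighbors with weight $\beta\in(0,1)$, independently of the past.

**Corollary 1.** *For broadcast gossip on any connected graph, the conclusion of Theorem 1 holds for all initial points and all data satisfying Assumptions 2–4 (with $p_n=1$) if and only if $\beta>1/2$.*

*Proof.* Expanding the squares and using the symmetry of the graph,
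$$\mathbb E|Wx|^2=|x|^2-\frac{\beta(1-\beta)}N\sum_i\sum_{j\sim i}|x_i-x_j|^2 .$$
Connectivity gives (4), and (5) holds with $\pi_0=1/N$. So Theorem 1 applies when $\beta>1/2$.

Now let $\beta\le1/2$. Let $G$ be the unit circle and $u\in G$. Take $f_1(\theta)=-u^T\theta$ and $f_i(\theta)=u^T\theta$ for $i\ge2$, with exact gradients. Start agent 1 at $u$ and the others at $-u$.

From this configuration, a gossip step leaves agent 1 on the segment $[0,u]$. Its next local step adds a positive multiple of $u$ and returns it to $u$. Likewise the other agents return to $-u$. Thus $\delta(\tilde{\boldsymbol\theta}_n)$ is a positive constant. But (2) implies
$$\delta(\tilde{\boldsymbol\theta}_{n+1})\le2\,\mathsf d(\boldsymbol\theta_n,\mathbf 1\otimes G)+2\gamma_{n+1}|Y_{n+1}|,$$
so $\mathsf d(\boldsymbol\theta_n,\mathbf 1\otimes G)$ does not tend to zero. ∎

The same example defeats the pairwise averaging protocol [18] used in [4]. Hence a spectral gap alone is not enough. Since (4) is preserved by mixtures, pairwise averaging is repaired by using broadcast gossip with $\beta>1/2$ with any fixed positive probability.

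## 4. Proof of Proposition 1

Sets converge in the Painlevé–Kuratowski sense [21, Chapter 4]. Every sequence of closed sets containing $0$ has a convergent subsequence. Convergence is equivalent to locally uniform convergence of the distance functions, and it preserves convexity.

We use three facts about definable sets.

- **(F1)** A definable family of nonempty sets has a definable selection. A definable function of $s>0$ is $C^1$ and monotone for small $s$ and for large $s$, and so is its derivative [20].
- **(F2)** The limit of a convergent sequence of members of a definable family of closed sets is definable. For Hausdorff limits of uniformly bounded compact sets, this is a consequence of [22], proved geometrically in [23]. The general case follows by mapping $\mathbb R^d$ onto the open unit ball by $x\mapsto x/\sqrt{1+|x|^2}$ and adding the unit sphere to each set.
- **(F3)** A definable set has a finite $C^k$ Whitney stratification for every $k\ge1$ [20].

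**Step 1:** *A worst-case transition operator.*

Let $K\subset\mathbb R^d$ be nonempty and closed. For $\boldsymbol y\in\mathbb R^{dN}$ and $\boldsymbol x'\in K^N$, define the excess
$$e_K(\boldsymbol y,\boldsymbol x'):=|\boldsymbol x'-\boldsymbol y|-\mathsf d(\boldsymbol y,K^N)\ge0 .$$
It vanishes exactly when $x'_i\in P_K(y_i)$ for all $i$. Let $\boldsymbol x,\boldsymbol x'\in K^N$ and $e=e_K(W\boldsymbol x,\boldsymbol x')$. Since $\mathsf d(W\boldsymbol x,K^N)\le|W\boldsymbol x-\boldsymbol x|$, inequality (3) gives
$$|\boldsymbol x'-\boldsymbol x|\le4\sqrt N\delta(\boldsymbol x)+e,\qquad \delta(\boldsymbol x')\le5\sqrt N\delta(\boldsymbol x)+e. \tag{7}$$

For $\eta\in[0,1]$, the set of approximate successors
$$S(\boldsymbol x,W):=\{\boldsymbol x'\in K^N:\ e_K(W\boldsymbol x,\boldsymbol x')\le\eta\,\delta(\boldsymbol x)\}$$
is nonempty and compact. For an upper semicontinuous (u.s.c.) function $u:K^N\to\mathbb R_+$, put
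$$T_{K,\eta}u(\boldsymbol x):=\sup_{\mu\in\mathcal M}\int\max_{S(\boldsymbol x,W)}u\ \ \mu(dW).$$
We may assume that $\mathcal M$ is nonempty, by taking $\rho$ closer to $1$ and decreasing $\pi_0$; under Assumption 1 this is automatic. The operator $T=T_{K,\eta}$ is monotone, subadditive and positively homogeneous, and it fixes constants. By Hölder's inequality and (7),
$$T(u^sv^{1-s})\le(Tu)^s(Tv)^{1-s}\quad(0<s<1),\qquad T\delta^2\le c_0\delta^2,\quad c_0:=36N. \tag{8}$$

**Lemma 1.** *Let $K_m\to K$ and $\eta_m\to\eta$. Let $u_m$ and $u$ be nonnegative u.s.c. functions on $K_m^N$ and $K^N$ such that $\limsup u_m(\boldsymbol x^m)\le u(\boldsymbol x)$ whenever $K_m^N\ni\boldsymbol x^m\to\boldsymbol x$. Then $T_{K_m,\eta_m}u_m$ and $T_{K,\eta}u$ have the same property. In particular, $T_{K,\eta}$ preserves upper semicontinuity.*

*Proof.* Let $\boldsymbol x^m\to\boldsymbol x$, and let $v_m(W)$ and $v(W)$ be the corresponding integrands. If $W_m\to W$, the maximizers defining $v_m(W_m)$ are bounded by (7), and their accumulation points lie in $S(\boldsymbol x,W)$. Hence $\limsup v_m(W_m)\le v(W)$. The same argument shows that the integrands are u.s.c. and uniformly bounded.

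The set $\mathcal M$ is weakly compact, because (4) and (5) are closed conditions. Choose nearly optimal laws $\mu_m$. Along a subsequence realizing the upper limit, we may assume $\mu_m\to\mu\in\mathcal M$. Skorokhod's representation and Fatou's lemma give $\limsup\int v_m\,d\mu_m\le\int v\,d\mu$. ∎

**Step 2:** *Synchronizing sets.*

Call $K$ *synchronizing* if $T_{K,0}^n\delta^2(\boldsymbol x)\to0$ for every $\boldsymbol x\in K^N$. This property is invariant under similarities of $\mathbb R^d$. Closed convex sets are synchronizing, since for them $S(\boldsymbol x,W)=\{W\boldsymbol x\}$ when $\eta=0$, and (6) applies.

Call a configuration $\boldsymbol x\in K^N$ *$(L,\eta)$-good* if
$$\min_{1\le\ell\le L}T_{K,\eta}^\ell\delta^2(\boldsymbol x)\le\tfrac12\delta(\boldsymbol x)^2 .$$
Configurations with $\delta(\boldsymbol x)=0$ are good by (8). For the others, let $K[\boldsymbol x]:=(K-x_1)/\delta(\boldsymbol x)$. This is the set $K$ seen at the scale of the disagreement.

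**Lemma 2.** *Let $\eta_m\to0$, and suppose that $\boldsymbol x^m\in K^N$ is not $(m,\eta_m)$-good. Then no subsequential limit of $K[\boldsymbol x^m]$ is synchronizing.*

*Proof.* Let $K_\infty$ be such a limit. The configurations $(\boldsymbol x^m-\mathbf 1\otimes x_1^m)/\delta(\boldsymbol x^m)$ are bounded and have disagreement one. Extract a limit $\boldsymbol x\in K_\infty^N$. By rescaling and $\ell$ applications of Lemma 1, $T_{K_\infty,0}^\ell\delta^2(\boldsymbol x)\ge1/2$ for every $\ell$. ∎

**Lemma 3.** *Let $T=T_{K,\eta}$ and let $\Phi\ge\delta^2$ be u.s.c. Suppose that $\min_{1\le\ell\le L}T^\ell\Phi\le q\Phi$ on $K^N$ for some $q\in(0,1)$. Then $T^{n+L}\delta^2\le c_0^Lq^{n/L}\Phi$ for all $n\ge0$.*

*Proof.* Put $\omega=q^{1/L}$ and $\Psi=\min_{0\le k<L}\omega^{-k}T^k\Phi$. By monotonicity,
$$T\Psi\le\omega\min_{1\le k\le L}\omega^{-k}T^k\Phi .$$
The last minimum is at most $\Phi$ by hypothesis. It is therefore unchanged if we include $k=0$, and so it is at most $\Psi$. Thus $T^n\Psi\le\omega^n\Psi\le\omega^n\Phi$.

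For each $k<L$, (8) gives $T^L\delta^2\le c_0^{L-k}T^k\delta^2\le c_0^L\omega^{-k}T^k\Phi$. Hence $T^L\delta^2\le c_0^L\Psi$, and it remains to apply $T^n$. ∎

**Step 3:** *Broadcasts control the intermediate scales.*

This is the only step that uses $\beta>1/2$ and (5).

**Lemma 4.** *For every $\varepsilon>0$ there is a finite sequence $B_1,\dots,B_\ell$ in $\mathcal B$ with the following property. If $K$ is closed, $\boldsymbol x^0\in K^N$ and $\boldsymbol x^k\in P_{K^N}(B_k\boldsymbol x^{k-1})$ for $1\le k\le\ell$, then $\delta(\boldsymbol x^\ell)\le\varepsilon\,\delta(\boldsymbol x^0)$.*

*Proof.* In a broadcast from $i$, a receiver $j$ moves to a point $x_j'\in P_K(y)$, where $y=\beta x_i+(1-\beta)x_j$. Since $x_i\in K$,
$$|x_j'-x_i|\le2|y-x_i|=\kappa|x_j-x_i|,\qquad\kappa:=2(1-\beta)<1 .$$
The other agents do not move.

As $\mathcal B$ is spanning, we can list broadcasts $(i_1,R_1),\dots,(i_s,R_s)$ such that $i_t\in A_{t-1}$ for each $t$ and $A_s$ contains all agents, where $A_t:=\{i_1\}\cup R_1\cup\dots\cup R_t$. At stage $t$, repeat the $t$th broadcast $m$ times.

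Let $z=x^0_{i_1}$ and $\Delta=2\delta(\boldsymbol x^0)$. After stage $t$, the agents outside $A_t$ have not moved and are within $\Delta$ of $z$. By induction, those in $A_t$ are within $r_t$ of $z$, where
$$r_0=0,\qquad r_t=r_{t-1}+\kappa^m(2r_{t-1}+\Delta).$$
The final disagreement is thus at most $\sqrt N r_s\le\sqrt N\,3^s\kappa^m\Delta$. Take $m$ large. ∎

A *blow-up* of $K$ is a limit of sets $(K-z_m)/r_m$, where $z_m\in K$ and either $r_m\to0$ or $r_m\to\infty$.

**Lemma 5.** *If all blow-ups of a closed set $K$ are synchronizing, then $K$ is synchronizing.*

*Proof.* Write $T=T_{K,0}$. By Lemma 2, there is an integer $L$ such that every $\boldsymbol x$ with $\delta(\boldsymbol x)\notin[1/L,L]$ is $(L,0)$-good. Put
$$U:=\min(\delta^2,L^{-2}),\qquad\Phi:=\delta^2+AU,$$
with $A>0$ to be chosen.

Suppose $\delta(\boldsymbol x)\notin[1/L,L]$, and take $\ell\le L$ with $T^\ell\delta^2(\boldsymbol x)\le\delta(\boldsymbol x)^2/2$. At this point, $T^\ell U\le\min(T^\ell\delta^2,L^{-2})\le U$. Therefore $T^\ell\Phi\le\Phi-\delta^2/2$.

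Suppose now $\delta(\boldsymbol x)\in[1/L,L]$, so that $U(\boldsymbol x)=L^{-2}$. Take the sequence of Lemma 4 for $\varepsilon=1/(2L^2)$, and let $\ell_0$ be its length. Every trajectory from $\boldsymbol x$ that follows this sequence ends where $U\le L^{-2}/4$. Each of its matrices has probability at least $\pi_0$, and $U\le L^{-2}$ everywhere. Backward induction along the sequence gives
$$T^{\ell_0}U(\boldsymbol x)\le U(\boldsymbol x)-\tfrac34\pi_0^{\ell_0}L^{-2}.$$
Also $T^{\ell_0}\delta^2(\boldsymbol x)\le c_0^{\ell_0}L^2$. For $A$ large enough, independently of $\boldsymbol x$, we get $T^{\ell_0}\Phi\le AU=\Phi-\delta^2$ at $\boldsymbol x$.

Since $\Phi\le(1+A)\delta^2$, Lemma 3 applies with horizon $\max(L,\ell_0)$ and $q=1-1/(2+2A)$. ∎

**Step 4:** *Definable sets are synchronizing.*

A *cylinder* is a set invariant under all translations along some line. A *cone* with apex $a$ is a set stable under $y\mapsto a+t(y-a)$ for all $t\ge0$. Neither is assumed convex.

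**Lemma 6.** *Let $K$ be closed and definable, $o\in\mathbb R^d$, $z_m\in K$ and $r_m>0$. Suppose that $(K-z_m)/r_m\to K_\infty$ and that $|z_m-o|+r_m$ tends to $0$ or to $\infty$. If $|z_m-o|/r_m$ is bounded, then $K_\infty$ is a cone. If $|z_m-o|/r_m\to\infty$, then $K_\infty$ is a cylinder.*

*Proof.* Take $o=0$. We first show that, for $z\in K\setminus\{0\}$ and uniformly in $t\in[1/2,2]$,
$$\mathsf d(tz,K)\le o(1)\,|t-1|\,|z|\qquad\text{as }|z|\to0\text{ or }|z|\to\infty. \tag{9}$$
Otherwise, o-minimality and (F1) give $\varepsilon>0$ and definable functions $z(s)\in K$ and $t(s)\in[1/2,2]$, defined for all small $s$ or for all large $s$, such that
$$|z(s)|=s,\qquad \mathsf d(t(s)z(s),K)>\varepsilon|t(s)-1|s .$$
By (F1) and l'Hôpital's rule, $z(s)/s$ and $\dot z(s)$ have the same finite limit. With $t=t(s)$, we obtain
$$|z(ts)-tz(s)|=\Big|\int_s^{ts}\Big(\dot z(v)-\frac{z(s)}s\Big)dv\Big|=o(1)|t-1|s .$$
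As $z(ts)\in K$, this is a contradiction, and (9) follows.

Now let $y\in K_\infty$ and write $y=\lim(w_m-z_m)/r_m$ with $w_m\in K$.

In the bounded case, we may assume $-z_m/r_m\to a$. Then $w_m/r_m\to y-a$. If $y\ne a$, (9) gives $\mathsf d(tw_m,K)=o(r_m)$. Hence $a+t(y-a)\in K_\infty$ for $t\in[1/2,2]$. Iteration and closedness extend this to all $t\ge0$.

In the other case, we may assume $z_m/|z_m|\to u$. Then $|w_m|\sim|z_m|$ and $w_m/|w_m|\to u$. For $h\in\mathbb R$, apply (9) to $w_m$ with $t_m=1+hr_m/|w_m|$. We get $\mathsf d(t_mw_m,K)=o(r_m)$, so $y+hu\in K_\infty$. ∎

**Lemma 7.** *Every nonempty closed definable set $K\subset\mathbb R^d$ is synchronizing.*

*Proof.* We use induction on $d$; the set $\mathcal M$ does not depend on $d$. The case $d=0$ is trivial. Assume the result in dimension $d-1$ and write $T=T_{K,0}$.

*Cylinders.* After a rotation, $K=\mathbb R\times K'$ with $K'\subset\mathbb R^{d-1}$ closed and definable. Split a configuration accordingly as $(\boldsymbol s,\boldsymbol x')$. The squared disagreements add, and projection acts only on the second part. By subadditivity and (6),
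$$T^n\delta^2(\boldsymbol s,\boldsymbol x')\le\rho^n\delta(\boldsymbol s)^2+T_{K',0}^n\delta^2(\boldsymbol x')\longrightarrow0 .$$

*Cones.* Put the apex at $0$ and let $Q(\boldsymbol x):=|\boldsymbol x|^2$. If $z\in P_K(y)$, then $z$ is also nearest to $y$ on the ray $\mathbb R_+z$, so $|z|\le|y|$. Hence, by (4),
$$TQ\le Q-(1-\rho)\delta^2. \tag{10}$$

There is an integer $L$ such that every $\boldsymbol x$ with $\delta(\boldsymbol x)\le|\boldsymbol x|/L$ is $(L,0)$-good. Otherwise, take $\boldsymbol x^m$ that is not $(m,0)$-good, with $0<\delta(\boldsymbol x^m)\le|\boldsymbol x^m|/m$. As $K$ is a cone, we may rescale so that $|\boldsymbol x^m|\to\infty$. Then $|x_1^m|\to\infty$ and $|x_1^m|/\delta(\boldsymbol x^m)\to\infty$. By (F2) and Lemma 6, any limit of $K[\boldsymbol x^m]$ is a definable cylinder. It is therefore synchronizing, contrary to Lemma 2.

For $s\in(0,1)$, let $\Phi:=\delta^{2s}Q^{1-s}\ge\delta^2$. Where $\delta(\boldsymbol x)\le|\boldsymbol x|/L$, inequalities (8) and (10) give $T^\ell\Phi\le2^{-s}\Phi$ for some $\ell\le L$. Elsewhere they give
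$$T\Phi\le c_0^s\big(1-(1-\rho)L^{-2}\big)^{1-s}\Phi .$$
The last factor is less than one for small $s$, so Lemma 3 applies.

*General sets.* Consider a blow-up of $K$ along $(z_m,r_m)$. After extraction, either $|z_m|+r_m\to\infty$, or $r_m\to0$ and $z_m$ converges to some $o$. After a further extraction, Lemma 6 applies. Together with (F2), it shows that the blow-up is a definable cone or cylinder, hence synchronizing. Lemma 5 concludes the induction. ∎

**Step 5:** *Construction of $\psi$.*

We first check that all blow-ups of $G$ are synchronizing. If $r_m\to\infty$, the blow-up is $\{0\}$. If $r_m\to0$, we may assume $z_m\to z\in G$. Take $\varphi$ and $K$ from Assumption 4a) at $z$. The maps
$$y\mapsto\frac{\varphi(z_m+r_my)-\varphi(z_m)}{r_m}$$
and their inverses converge locally uniformly to $\varphi'(z)$ and its inverse. The blow-up is therefore an invertible linear image of a limit of $(K-\varphi(z_m))/r_m$. It is convex or, by (F2), definable. In both cases it is synchronizing.

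By Lemma 5, $G$ is synchronizing too. Any limit of sets $G[\boldsymbol x^m]$ is a blow-up of $G$ or is similar to $G$. Lemma 2 thus provides $L$ and $\eta>0$ such that every point of $G^N$ is $(L,\eta)$-good.

Write $T=T_{G,\eta}$. By Lemma 3 with $\Phi=\delta^2$, there is $n_0$ such that $T^{n_0}\delta^2\le\delta^2/2$. Define $\chi\ge0$ on $G^N$ by $\chi^2:=\sum_{n=0}^{n_0-1}T^n\delta^2$. By (8), $\delta\le\chi\le C\delta$ for some $C\ge1$. By subadditivity,
$$T\chi^2\le\chi^2-\delta^2/2\le\lambda\chi^2,\qquad\lambda:=1-\frac1{2C^2}.$$

Set $M:=C(1+5\sqrt N/\eta)$ and
$$\psi(\boldsymbol y):=\sup_{\boldsymbol x'\in G^N}\big[\chi(\boldsymbol x')-M\,e_G(\boldsymbol y,\boldsymbol x')\big].$$
This function is nonnegative and $2M$-Lipschitz. We verify its three properties.

*i)* For $\boldsymbol x\in G^N$, we have $e_G(\boldsymbol x,\boldsymbol x')=|\boldsymbol x'-\boldsymbol x|$. Taking $\boldsymbol x'=\boldsymbol x$ gives $\psi(\boldsymbol x)\ge\chi(\boldsymbol x)\ge\delta(\boldsymbol x)$. Since $\chi(\boldsymbol x')\le C\delta(\boldsymbol x)+C|\boldsymbol x'-\boldsymbol x|$ and $M\ge C$, also $\psi(\boldsymbol x)\le C\delta(\boldsymbol x)$.

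*ii)* If $\boldsymbol z\in P_{G^N}(\boldsymbol y)$, the triangle inequality gives $e_G(\boldsymbol y,\boldsymbol x')\le|\boldsymbol x'-\boldsymbol z|=e_G(\boldsymbol z,\boldsymbol x')$. Hence $\psi(\boldsymbol z)\le\psi(\boldsymbol y)$.

*iii)* If $\boldsymbol x'\notin S(\boldsymbol x,W)$, its excess $e$ is larger than $\eta\delta(\boldsymbol x)$, and (7) gives $\chi(\boldsymbol x')\le Me$. Therefore $\psi(W\boldsymbol x)\le\max_{S(\boldsymbol x,W)}\chi$, and
$$\int\psi(W\boldsymbol x)^2\mu(dW)\le T\chi^2(\boldsymbol x)\le\lambda\chi(\boldsymbol x)^2\le\lambda\psi(\boldsymbol x)^2 .$$
This proves Proposition 1. ∎

## 5. Proof of Theorem 1

Let $\Lambda$ be a Lipschitz constant of $\psi$ and let $c:=1-\lambda$. Put
$$a_n:=\psi(\boldsymbol\theta_n),\quad \tilde a_n:=\psi(\tilde{\boldsymbol\theta}_n),\quad b_n:=|\boldsymbol\theta_n-\tilde{\boldsymbol\theta}_n|,\quad \tau_n:=\sum_{k\le n}\gamma_k .$$

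**Step 1:** *Agreement.*

Proposition 1 and Assumption 1 give
$$\tilde a_n\le a_{n-1}+\Lambda\gamma_n|Y_n|,\qquad \mathbb E[a_n^2|\tilde{\mathcal F}_n]\le(1-cp_n)\tilde a_n^2. \tag{11}$$
The inequality $(1-t)(x+y)^2\le x^2+y^2/t$, used with $t=cp_n/2$, yields
$$\mathbb E\Big[a_n^2+\frac{cp_n}2\tilde a_n^2\,\Big|\,\mathcal F_{n-1}\Big]\le\Big(1-\frac{cp_n}2\Big)\mathbb E[\tilde a_n^2|\mathcal F_{n-1}]\le a_{n-1}^2+\frac{2\Lambda^2\sigma^2}{c}\,\frac{\gamma_n^2}{p_n}. \tag{12}$$
The last term is summable. So $a_n$ converges a.s., by the supermartingale convergence theorem, and
$$\sum_np_n\mathbb Ea_n^2\le\sum_np_n\mathbb E\tilde a_n^2<\infty .$$
Assumption 3 and the Cauchy–Schwarz inequality imply $\sum_np_n=\infty$. Hence $a_n\to0$ a.s.

Since $\sum_n\gamma_n^2<\infty$, we have $\gamma_nY_n\to0$ a.s., and so $\tilde a_n\to0$ a.s. By Proposition 1i) and (3), $\delta(\tilde{\boldsymbol\theta}_n)$, $b_n$ and $\delta(\boldsymbol\theta_n)$ all tend to zero a.s.

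**Step 2:** *The total projection correction is of the order of the steps.*

Let $\boldsymbol\nu_n:=\boldsymbol\theta_{n-1}+\gamma_nY_n-\tilde{\boldsymbol\theta}_n$. Each $\nu_{n,i}$ is a proximal normal at $\tilde\theta_{n,i}$. As $\tilde{\boldsymbol\theta}_{n-1}\in G^N$,
$$|\boldsymbol\nu_n|\le b_{n-1}+\gamma_n|Y_n|\qquad(n\ge2). \tag{13}$$
Since $b_n=0$ when $W_n$ is the identity, $\mathbb E[b_n^j|\tilde{\mathcal F}_n]\le p_n(2\sqrt N\tilde a_n)^j$ for $j=1,2$. In particular, $\sum_n\mathbb Eb_n^2<\infty$.

Put $c_1:=c/(4\sqrt N)$ and $Z_n:=a_n-\tilde a_n+c_1b_n$. By (11) and Jensen's inequality, $\mathbb E[a_n|\tilde{\mathcal F}_n]\le(1-cp_n/2)\tilde a_n$. Therefore
$$\mathbb E[Z_n|\tilde{\mathcal F}_n]\le0,\qquad|Z_n|\le(\Lambda+c_1)b_n .$$
The series $\sum_n(Z_n-\mathbb E[Z_n|\tilde{\mathcal F}_n])$ and $\sum_n\gamma_n(|Y_n|-\mathbb E[|Y_n|\,|\mathcal F_{n-1}])$ are martingales bounded in $L^2$, so they converge a.s. Moreover, by (11),
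$$c_1b_k\le Z_k+a_{k-1}-a_k+\Lambda\gamma_k|Y_k| .$$
Sum this inequality and use (13). We obtain a constant $C_1$ and a random sequence $\epsilon_n\to0$ such that, a.s.,
$$\sum_{k=n+1}^{n'}|\boldsymbol\nu_k|\le C_1(\tau_{n'}-\tau_n)+\epsilon_n\qquad\text{for all }n'>n. \tag{14}$$

The average satisfies
$$\langle\boldsymbol\theta_n\rangle=\langle\boldsymbol\theta_{n-1}\rangle-\gamma_n\langle\boldsymbol g_{n-1}\rangle-\langle\boldsymbol\nu_n\rangle+\Delta_n, \tag{15}$$
where $\Delta_n:=\gamma_n\langle Y_n+\boldsymbol g_{n-1}\rangle+\langle\boldsymbol\theta_n-\tilde{\boldsymbol\theta}_n\rangle$. By (6), the $\Delta_n$ are martingale increments. Their variances are summable, so $\sum_n\Delta_n$ converges a.s.

Until the end of Step 5, we fix a trajectory on which all these almost sure statements hold. On it, $\langle\boldsymbol\theta_n\rangle-\langle\boldsymbol\theta_{n-1}\rangle\to0$.

**Step 3:** *Normal vectors are orthogonal to curves in $G$.*

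We recall a known fact (see [2]). If $x$ is a Lipschitz curve in $G$, then for almost every $t$,
$$w^T\dot x(t)=0\qquad\text{for all }w\in\mathcal N_G(x(t)). \tag{16}$$
In a chart, $N_G(\theta)=\varphi'(\theta)^TN_K(\varphi(\theta))$ [21, Exercise 6.7]. It is thus enough to treat a curve in $K$ and vectors of $N_K$.

If $K$ is convex, the function $s\mapsto w^Tx(s)$ is maximal at $s=t$, which gives (16).

If $K$ is definable, take a Whitney stratification by (F3). A proximal normal at a point is orthogonal to the stratum through that point. By Whitney's condition (a), the same is true of every vector of $N_K$. For each stratum, the set of times spent in it has only countably many isolated points. So $\dot x(t)$ is tangent to the stratum of $x(t)$ for almost every $t$, and (16) follows.

**Step 4:** *Limits of the interpolated process.*

Let $\Theta(t):=\langle\boldsymbol\theta_n\rangle$ for $\tau_n\le t<\tau_{n+1}$. Suppose that $n_m\to\infty$ and $\langle\boldsymbol\theta_{n_m}\rangle\to\theta_*$, and put $x^m(t):=\Theta(\tau_{n_m}+t)$. By (14), (15) and $|\boldsymbol g_n|\le\sigma$,
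$$|x^m(t)-x^m(s)|\le(\sigma+C_1)|t-s|+o(1)$$
uniformly in $s,t\ge0$. A subsequence therefore converges locally uniformly to a Lipschitz curve $x$ with $x(0)=\theta_*$. By Step 1, this curve lies in $G$.

Let $t>0$ be a point of differentiability of $x$. Let $\mathbb B$ be the closed unit ball and $\Gamma:=\operatorname{conv}(N_G(x(t))\cap\mathbb B)$. This is a compact convex set containing $0$.

Fix $\varepsilon>0$. The maps $D_i$ and $N_G(\cdot)\cap\mathbb B$ are locally bounded and have closed graphs. Hence, for small $h>0$ and then large $m$, Step 1 shows that all indices $k$ with $\tau_k-\tau_{n_m}\in(t,t+h]$ satisfy
$$\langle\boldsymbol g_{k-1}\rangle\in D(x(t))+\varepsilon\mathbb B,\qquad\langle\boldsymbol\nu_k\rangle\in|\boldsymbol\nu_k|\,(\Gamma+\varepsilon\mathbb B).$$
Sum (15) over these indices, use (14) and convexity, and let $m\to\infty$. This gives
$$\frac{x(t)-x(t+h)}h\in D(x(t))+C_1\Gamma+(1+C_1)\varepsilon\mathbb B .$$
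Letting $h\to0$ and then $\varepsilon\to0$, we find $-\dot x(t)=g+w$ with $g\in D(x(t))$ and $w\in\mathcal N_G(x(t))$. By the chain rule and (16),
$$(f\circ x)'(t)=g^T\dot x(t)=-|\dot x(t)|^2\qquad\text{for almost every }t .$$
Thus $f\circ x$ is nonincreasing. If $f(x(1))=f(\theta_*)$, then $x$ is constant on $[0,1]$ and $\theta_*\in\mathcal L$. In other words,
$$\theta_*\notin\mathcal L\ \Longrightarrow\ f(x(1))<f(\theta_*). \tag{17}$$

**Step 5:** *Convergence to KT points.*

Write $F_n:=f(\langle\boldsymbol\theta_n\rangle)$ and suppose that $\liminf F_n<\limsup F_n$. By Assumption 4b), we can choose $\alpha<\alpha'$ strictly between these limits, with $\alpha\notin f(\mathcal L)$. There are indices $n_m<n'_m$, with $n_m\to\infty$, such that
$$F_{n_m}\le\alpha,\qquad F_k>\alpha\ \text{ for }n_m<k\le n'_m,\qquad F_{n'_m}\ge\alpha' .$$
Since $F_{n+1}-F_n\to0$, we have $F_{n_m}\to\alpha$. Extract $\theta_*$ and $x$ as in Step 4. Then $f(\theta_*)=\alpha$, so $\theta_*\notin\mathcal L$.

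Because $f\circ x\le\alpha<\alpha'$ on $[0,1]$, we must have $\tau_{n'_m}-\tau_{n_m}>1$ for large $m$. It follows that $f(x(1))\ge\alpha$, which contradicts (17).

Hence $F_n$ converges, and $f$ is constant along every limit curve. By (17), every accumulation point of $\langle\boldsymbol\theta_n\rangle$ belongs to $\mathcal L$. The accumulation set of a bounded sequence with vanishing increments is compact and connected. Together with $\delta(\boldsymbol\theta_n)\to0$, this proves the first part of the theorem.

**Step 6:** *The convex case.*

Suppose that $G$ is convex and that the alternative conditions of the theorem hold. Since $2N\delta(\boldsymbol x)^2=\sum_{i,j}|x_i-x_j|^2$ and $P_G$ is nonexpansive, (11) holds with $\psi=\delta$ and $c=\Lambda=1$. Step 1 is unchanged. As $\boldsymbol\theta_{n-1}\in G^N$, we have $|\boldsymbol\nu_n|\le\gamma_n|Y_n|$, which gives (14).

Jensen's inequality gives $\mathbb E[|W_n\boldsymbol x|^2|\tilde{\mathcal F}_n]\le|\boldsymbol x|^2$. Applying this to $\tilde{\boldsymbol\theta}_n-\mathbf 1\otimes\langle\tilde{\boldsymbol\theta}_n\rangle$ and using (12), we get
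$$N\,\mathbb E|\langle\boldsymbol\theta_n-\tilde{\boldsymbol\theta}_n\rangle|^2\le\mathbb E\tilde a_n^2-\mathbb Ea_n^2\le\mathbb Ea_{n-1}^2-\mathbb Ea_n^2+\frac{p_n}2\mathbb E\tilde a_n^2+2\sigma^2\frac{\gamma_n^2}{p_n}.$$
The right-hand side has bounded partial sums, so $\sum_n\Delta_n$ converges a.s. Steps 3–5 then apply as before. ∎

## 6. Application: Power Allocation

Consider the interference network of [4]. User $i$ transmits with power $\theta^{i,k}$ on subchannel $k$ and obtains the rate
$$R_i(\theta,A)=\sum_k\log\Big(1+\frac{A^{i,i,k}\theta^{i,k}}{\sigma_i^2+\sum_{j\ne i}A^{j,i,k}\theta^{j,k}}\Big),$$
where $A$ collects the nonnegative channel gains and $\sigma_i^2>0$. Assume that the gains $A_n$ are bounded, identically distributed and independent of the past. Given weights $\omega_i>0$, set
$$f_i(\theta)=-\omega_i\,\mathbb E R_i(\theta,A_1),\qquad Y_{n,i}=\omega_i\nabla_\theta R_i(\theta_{n-1,i},A_n).$$

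In [4], the powers are only required to be nonnegative and to satisfy the budgets $\sum_k\theta^{i,k}\le\mathcal P_i$. Theorem 1 allows further constraints of the following kinds:

- each user occupies at most a prescribed number of subchannels;
- two conflicting users $i,j$ never share a subchannel, that is, $\theta^{i,k}\theta^{j,k}=0$;
- each power is either zero or at least $\mathcal P_{\min}>0$.

With any selection of these constraints, $G$ is compact and semialgebraic. The $f_i$ are $C^\infty$ near the convex hull of $G$ and can be extended smoothly to $\mathbb R^d$. Assumptions 2 and 4 therefore hold. With broadcast gossip of weight $\beta>1/2$ on a connected graph and steps satisfying Assumption 3, the users reach an agreement and converge almost surely to the set of KT points, whatever their initial proposals.

When the minimum power constraint is imposed, $G$ is a finite disjoint union of polytopes, one for each admissible assignment of subchannels. The accumulation set is connected, so it lies in one of them. After an almost surely finite time, all the projected estimates $\tilde\theta_{n,i}$ thus use the same fixed assignment, and the powers converge to the set of classical KT points for that assignment. As the method is local, the assignment need not be globally optimal.
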